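\documentclass[10pt]{amsart}
\usepackage{amssymb,mathtools,algorithm,algpseudocode,booktabs,hyperref}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\scsp}{\texttt{SCSP}}
\newcommand{\oip}{\texttt{OIP}}
\DeclareMathOperator{\cone}{cone}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title[Order-independent pruning]{The storage cost of order-independent Carath\'eodory-Steinitz pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A positive quadrature rule with $M$ nodes can be pruned to a positive rule on at most $N$ of them without changing $N$ prescribed moments. B\v{e}l\'ik, Chan, and Narayan do this in one pass while retaining only $N$ nodes. They prove that, for nondegenerate inputs, the output is locally stable in total variation as long as the input nodes keep their order. We ask how many nodes a one-pass algorithm must retain if its output may not depend on that order.

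For deterministic algorithms the answer grows with $M$. It is at least $\lfloor (M/8)^{d/(d+2)}\rfloor$ whenever the moments include the quadratics on a $d$-dimensional domain. For worst-case function spaces with $N\geq3$, it is at least $\lfloor (M/8)^{1-2/N}\rfloor$ and at least $(1-O(N^{-1}\log M))M$. If two runs share a random seed and need only agree with probability $1/2$, then for $M\geq N\log N$ the worst-case answer lies between constant multiples of $N\log N/\log\log N$ and $N\log N$. This lower bound comes from parallel repetition of a two-player game, and a superlinear version holds for total-degree polynomials in every fixed dimension. The upper bound comes from a new algorithm, which assumes exact arithmetic and free access to a random hash function.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Large positive quadrature rules arise from sampling, from subdividing a complicated domain, and from particle simulations. Carath\'eodory-Steinitz pruning replaces such a rule, with $M$ nodes, by a positive rule on at most $N$ of those nodes that has the same $N$ moments \cite{PSV,vdB,MJF}. B\v{e}l\'ik, Chan, and Narayan \cite{BCN} study a streaming version, \scsp{}, that keeps only $N$ nodes between arrivals. Under nondegeneracy assumptions they show that its output is a locally Lipschitz function of its input in total variation \cite[Theorem 4.1]{BCN}.

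That theorem requires both inputs to list the original nodes in the same order, and its authors point out that \scsp{} is not stable under permutations. The order is often an accident of mesh traversal or parallel scheduling, so one would like to remove this hypothesis, if necessary by changing the algorithm. Two orderings of one measure are at distance zero. Hence any stability estimate without the hypothesis forces the output to be independent of the order. This is easy to arrange if all $M$ nodes are stored. We study how many of them really have to be.

We make two contributions. First, we prove lower bounds for all one-pass algorithms, however much they compute and whichever exact rule they choose to return. A deterministic order-independent algorithm must retain $\Omega(M^{d/(d+2)})$ nodes as soon as it preserves the moments of $1$, $x$, and $\|x\|^2$ on a domain in $\R^d$. For some function spaces with $N\gg\log M$ it must retain almost the whole input (Theorem \ref{thm:det}). If it retains far fewer nodes and returns $N$-point rules, then two orderings of one measure produce outputs at nearly the largest possible distance (Theorem \ref{thm:tv}). A shared random seed helps, but it does not restore a buffer of $O(N)$ nodes. For $M\geq N\log N$, agreement with probability $1/2$ requires $\Omega(N\log N/\log\log N)$ nodes in the worst case, and superlinearly many for total-degree polynomials in fixed dimension (Theorem \ref{thm:rand}).

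Second, we show that the worst-case randomized bound is sharp up to the factor $\log\log N$. For every function space, Algorithm \ref{alg:oip} retains $O(N\log(N/\beta))$ nodes, always returns an exact positive rule with at most $N$ nodes, and with probability at least $1-\beta$ returns the same rule for all orderings (Theorem \ref{thm:upper}). For nondegenerate inputs and perturbations within a fixed finite node set, it satisfies a local Lipschitz estimate with no ordering hypothesis (Theorem \ref{thm:stable}). The algorithm uses a random hash function, whose storage we do not count, and it solves small semidefinite programs exactly. We make no claim about its running time. Table \ref{tab:summary} summarizes the bounds.

\section{Background}\label{sec:background}

We write $[n]=\{1,\ldots,n\}$. Vectors and matrices are boldface, $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the semidefinite order. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive constants, which are absolute unless a dependence is indicated. For a finitely supported signed measure $\nu$, let $|\nu|$ be the sum of the absolute values of its weights. As in \cite{BCN},
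\[
  \dTV(\nu,\nu')=\frac{|\nu-\nu'|}{|\nu|+|\nu'|}\in[0,1].
\]

\subsection{Positive rules and pruning}

Let $V$ be an $N$-dimensional space of real functions on a set $X$, and let $\bs v(x)\in\R^N$ list the values of a basis at $x$. An \emph{input} is a measure $\mu=\sum_{x\in Z}w_x\delta_x$ with $Z\subset X$ finite and all $w_x>0$. Its moment vector is $\bs\eta=\sum_{x\in Z}w_x\bs v(x)$. An \emph{exact subrule} of $\mu$ is a nonnegative measure that is supported in $Z$ and has the same moment vector. By Carath\'eodory's theorem there is one with at most $N$ nodes.

For $X\subset\R^d$ with nonempty interior we will often use
\[
  V_d\coloneqq\operatorname{span}\{1,x^{(1)},\ldots,x^{(d)},\|x\|^2\},\qquad \dim V_d=d+2.
\]
When the nodes are particle velocities, these moments are mass, momentum, and energy.

\subsection{Streaming and order independence}

We charge an algorithm only for the nodes that remain eligible for its output.

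\begin{definition}\label{def:model}
A \emph{streaming algorithm with buffer size $B$} draws a random seed and then reads the pairs $(x,w_x)$ of an input with at most $M$ nodes, once each, in some ordering $\Sigma$. Starting from $S_0=\emptyset$, after the $j$th node $x_j$ it chooses a buffer
\[
  S_j\subset S_{j-1}\cup\{x_j\},\qquad |S_j|\leq B.
\]
At the end it either returns an exact subrule supported in the last buffer or reports failure. Its choices may depend on $V$, $M$, the seed, and everything read so far.

The algorithm is \emph{$\beta$-order-independent} if, for every such input and every two orderings of it, the two runs with a common seed return the same exact subrule with probability at least $1-\beta$. The least buffer size of a $\beta$-order-independent algorithm is denoted $B_V(M,\beta)$.
\end{definition}

The case $\beta=0$ includes deterministic algorithms that never fail and whose output does not depend on the ordering. The definition does not require the output to have only $N$ nodes, which makes the lower bounds stronger. The \scsp{} algorithm (with $k=1$ in the notation of \cite{BCN}) has buffer size $N$ and never fails. For $M\geq N$ and $\beta<1$,
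\begin{equation}\label{eq:trivial}
  N\leq B_V(M,\beta)\leq M,
\end{equation}
because an input on $N$ nodes with linearly independent vectors $\bs v(x)$ is its own only exact subrule.

\subsection{Related work}\label{ssec:related}

Pruning by linear programming \cite{PSV,BCN} is order independent if costs are attached to nodes and the optimum is unique, but it works with all the nodes. Chan and Chen \cite{CC} proved storage lower bounds for solving low-dimensional linear programs in few passes. Such bounds concern one prescribed answer, whereas here the algorithm may choose any exact subrule for each measure. Order-invariant streaming computation is studied in general in \cite{FMSSS}, and history-independent data structures in \cite{NT}. Pseudo-deterministic streaming \cite{GGMW} asks for agreement between different seeds on one stream, while we ask for agreement between different orderings with one seed. We know of no earlier lower bound for order-independent pruning. Our randomized bound uses Raz's parallel repetition theorem \cite{Raz} in the form given by Holenstein \cite{Hol}.

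The algorithm combines several known ideas. Dividing weights by independent uniform variables is the basis of priority sampling \cite{DLT}. Row samples whose size does not depend on the stream length are maintained in \cite{BFLRS}. The fact that few rows need to be scaled down to make all leverage scores small is due to Cohen et al.\ \cite{CLMMPS}. The analysis uses Lewis weights \cite{Lewis,CP}.

Exact positive rules on random nodes are constructed by B\v{e}l\'ik, Narayan, and Turnage \cite{BNT}. Neumayer, Sch\"afer, and Ullrich \cite{NSU} show that $O(N\log(N/\beta))$ independent nodes from the Lewis density suffice, and Step 2 of Appendix \ref{app:upper} is a variant of their theorem. That density depends on the whole measure. What we add is a one-pass, order-independent buffer that contains a suitable sample without computing the density. The coupon-collector bound in \cite{NSU} applies to independent sampling only, and \scsp{} is not subject to it. Theorem \ref{thm:rand} shows that order independence alone brings back nearly all of that logarithm.

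\section{Storage lower bounds}\label{sec:lower}

The hard inputs have unit weights. They begin with one node from each of many small clusters, so that the algorithm has to discard some. Further nodes then arrive in one cluster, until no exact subrule can avoid it. Any node of that cluster could have been the first to arrive, and this leaves an order-independent algorithm with no node there that it can safely return.

\subsection{Cluster configurations}

\begin{definition}\label{def:config}
A \emph{$(G,q,m)$-configuration} for $V$ consists of disjoint infinite sets $O_1,\ldots,O_{Gq}\subset X$, called clusters and divided into $G$ groups of $q$, with the following property for every $i$. Suppose that $Z\subset\bigcup_jO_j$ has exactly $m$ nodes in $O_i$, at most one node in each other cluster of the same group, and at most $m$ nodes in each remaining cluster. Then every exact subrule of $\sum_{x\in Z}\delta_x$ has a node in $O_i$.
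\end{definition}

\begin{lemma}\label{lem:config}
Let $d,q,m,G,g$ be positive integers with $m\geq7q^{1+2/d}$. In \textup{(i)} and \textup{(iii)}, let $X\subset\R^d$ have nonempty interior.
\begin{itemize}
\item[(i)] Every $V\supset V_d$ has a $(1,q,m)$-configuration.
\item[(ii)] If $N\geq G(d+2)$, some $N$-dimensional space has a $(G,q,m)$-configuration.
\item[(iii)] Let $\ell=\lceil C_d\log(2q)\rceil$. If $V$ contains the polynomials of total degree at most $2+8dg\ell$, then it has a $(g^d,q,m)$-configuration.
\end{itemize}
\end{lemma}

The proof is in Appendix \ref{app:config}. In (ii), any space containing the functions that are piecewise in $V_d$ on $G$ suitable disjoint balls will do.

Given finite sets $Y_i\subset O_i$ for $i\in[T]$, a \emph{transversal} is a tuple $\bs x\in Y_1\times\cdots\times Y_T$. We write $\bs x_{-i}$ for the tuple without its $i$th entry. For a fixed seed, we say that $x_i$ is \emph{discarded} if it is absent from the buffer after $x_1,\ldots,x_T$ have been read in this order with unit weights. A discarded node cannot appear in the output, however the stream continues.

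\subsection{Deterministic algorithms: storage polynomial in \texorpdfstring{$M$}{M}}

\begin{theorem}[Zero-error lower bound]\label{thm:det}
\leavevmode
\begin{itemize}
\item[(a)] If $X\subset\R^d$ has nonempty interior and $V\supset V_d$, then
\[
  B_V(M,0)\geq\big\lfloor(M/8)^{d/(d+2)}\big\rfloor.
\]
For $V=V_d$ the exponent equals $1-2/N$.
\item[(b)] For all $M\geq N\geq3$ there is an $N$-dimensional space $V$ with
\[
  B_V(M,0)\geq M\Big(1-\frac{400\log M}{N}\Big).
\]
\end{itemize}
Both bounds hold even if the inputs are restricted to unit weights.
\end{theorem}

\begin{proof}
We first show that a $(G,q,m)$-configuration implies
\begin{equation}\label{eq:det}
  B_V(M,0)\geq T\coloneqq\min\{Gq,\,M-m+1\}.
\end{equation}
Suppose that the buffer size is less than $T$. Choose $Y_i\subset O_i$ of size $s=Tm$ for $i\in[T]$. These sets support finitely many unit-weight inputs. We may therefore fix a seed for which each such input with at most $M$ nodes gives one exact subrule under all its orderings.

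Every transversal has a discarded entry, so for some $i$ the $i$th entry is discarded in at least a fraction $1/T$ of the transversals. By averaging, there are a tuple $\bs x_{-i}$ and a set $F\subset Y_i$ of $s/T=m$ nodes such that $x_i$ is discarded whenever $x_i\in F$. Let $Z$ consist of $F$ and the entries of $\bs x_{-i}$, so that $|Z|=T-1+m\leq M$. For each $y\in F$, some ordering of $Z$ begins with the transversal having $x_i=y$, and so the common output omits $y$. The output thus avoids $O_i$, contrary to Definition \ref{def:config}. This proves \eqref{eq:det}.

For (a), take $G=1$, $q=\lfloor(M/8)^{d/(d+2)}\rfloor$, and $m=\lceil7M/8\rceil$. We may assume $q\geq1$. Lemma \ref{lem:config}(i) applies, and $M-m+1\geq M/8\geq q$.

For (b), take $d=\lceil2\log M\rceil$, so that $d+2\leq5\log M$, and put $G=\lfloor N/(d+2)\rfloor$. The claim is trivial if $G=0$. Otherwise $G\geq N/(10\log M)$. Take $q=\lceil M/G\rceil\leq\min\{M,2M/G\}$ and $m=20q$. Since $q^{2/d}\leq e$ and $7e<20$, Lemma \ref{lem:config}(ii) applies, and \eqref{eq:det} gives $B_V(M,0)\geq M-40M/G$.
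\end{proof}

For example, \cite{BCN} prunes $M=10^9$ nodes for the $N=66$ bivariate polynomials of degree at most $10$. With these parameters, a deterministic order-independent algorithm must retain at least $11{,}180$ nodes on some input.

\begin{remark}\label{rem:bits}
The same argument bounds memory in bits. Consider a deterministic order-independent algorithm that has no buffer restriction but keeps only $\sigma$ bits between arrivals. Take $|Y_i|=s\geq2Tm$. Call $x_i$ \emph{forgotten} if the transversals leading to the same memory state as $\bs x$ take more than $m$ values in entry $i$. If the stream continues with $F\setminus\{x_i\}$, for an $m$-set $F\subset Y_i$ containing $x_i$, then a forgotten $x_i$ is not returned: the same output arises from a transversal whose $i$th entry is outside $F$. At most $2^\sigma m^T$ transversals have no forgotten entry. If this number is at most $s^T/2$, the averaging above again gives a contradiction. Hence $\sigma>T\log_2(s/m)-1$, which for large $s$ is nearly the cost of writing down $T$ nodes.
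\end{remark}

For unit weights and $V=V_1$, the exponent $1/3$ in Theorem \ref{thm:det}(a) is correct.

\begin{proposition}\label{prop:cube}
For $V=V_1$ on $\R$ and unit-weight inputs with at most $M$ nodes, there is a deterministic order-independent algorithm with buffer size at most $5M^{1/3}+4$.
\end{proposition}

\begin{proof}
Keep the first node. Once the set $Z$ of nodes read has at least two elements, let $\bar x$ be its mean and put $\Delta=\sum_{x\in Z}(x-\bar x)^2$. Let $h$ be the largest integer power of $2$ with $Mh^2\leq4\Delta$. Keep the leftmost and rightmost nodes of $Z$ in each cell $[kh,(k+1)h)$, $k\in\mathbb Z$. As $Z$ grows, $\Delta$ does not decrease and cells only merge, so this is a valid buffer. It depends only on $Z$.

Since $\Delta<Mh^2$, at most $M^{1/3}$ nodes are at distance $M^{1/3}h$ or more from $\bar x$. The others occupy at most $2M^{1/3}+2$ cells. This gives the size bound.

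It remains to show that the mean of $(x,x^2)$ over $Z$ lies in the convex hull of these points over the buffer. The buffer contains $\min Z$ and $\max Z$, so only the lower edges of this polygon need checking. That is, we need $\sum_{x\in Z}(x-a)(x-b)\geq0$ for consecutive buffer nodes $a<b$. This is clear if no node of $Z$ lies between them. Otherwise $a$ and $b$ lie in one cell, and the sum equals
\[
  \Delta+|Z|(\bar x-a)(\bar x-b)\geq\Delta-Mh^2/4\geq0.
\]
Return the lexicographically smallest exact subrule on the sorted buffer.
\end{proof}

\subsection{Randomized algorithms: storage superlinear in \texorpdfstring{$N$}{N}}

\begin{theorem}[Randomized lower bound]\label{thm:rand}
Let $M\geq N\geq3$ and $0<\beta\leq1/2$, and put $L=\log(N/\beta)$.
\begin{itemize}
\item[(a)] If $L\leq e^N$, there is an $N$-dimensional space $V$ with
\[
  B_V(M,\beta)\geq c\min\Big\{M,\ \frac{NL}{\log L}\Big\}.
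\]
\item[(b)] Let $V$, of dimension $N$, be the space of polynomials of total degree at most $p$ on a set $X\subset\R^d$ with nonempty interior. If $M\geq N\log N$, then
\[
  B_V(M,\beta)\geq c_d\,\frac{N(\log N)^{d/(d+2)}}{(\log\log N)^d}.
\]
\end{itemize}
\end{theorem}

A randomized algorithm is caught by the preceding argument only with a probability exponentially small in $m$. We will enlarge many clusters at once. Since the algorithm can correlate its decisions about different clusters in any way, we express the situation as a game.

In the game $\mathcal G_{t,m}$, put $s=16m$. A referee independently and uniformly chooses an index $i\in[t]$, entries $x_j\in[s]$ for $j\neq i$, and an $m$-element set $F\subset[s]$. The referee then chooses $x_i$ uniformly from $F$. Alice receives $\bs x$ and answers with a set $K\subset[t]$ of size at least $t/4$. Bob receives $(i,\bs x_{-i},F)$ and answers with an element of $F$, named by its rank in $[m]$. They lose if $i\in K$ and Bob's element is $x_i$, and they win otherwise. They may share randomness but may not communicate.

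\begin{lemma}\label{lem:game}
Every strategy loses $\mathcal G_{t,m}$ with probability at least $2^{-7m}$.
\end{lemma}

\begin{proof}
It suffices to treat deterministic strategies. Given $(i,\bs x_{-i})$, let $D\subset[s]$ be the set of values of $x_i$ for which Alice's answer contains $i$. The tuple $\bs x$ is uniform and independent of $i$, so $\E|D|/s=\Pr[i\in K]\geq1/4$. Therefore $|D|\geq s/8=2m$ with probability at least $1/8$. In that case $F\subset D$ with conditional probability
\[
  \prod_{j=0}^{m-1}\frac{|D|-j}{s-j}\geq16^{-m}.
\]
Given Bob's question, his element equals $x_i$ with probability $1/m$. The players thus lose with probability at least $16^{-m}/(8m)\geq2^{-7m}$.
\end{proof}

\begin{theorem}[Parallel repetition {\cite[Theorem 4]{Hol}}]\label{thm:parallel}
Suppose that every strategy loses a finite two-player game with probability at least $\varepsilon$, and that the two answer sets have sizes $a$ and $b$. If the players receive the questions of $n$ independent copies at once, they win all copies with probability at most $(1-\varepsilon^3/6000)^{n/\log_2(ab)}$.
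\end{theorem}

\begin{proposition}\label{prop:rand}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $0<\beta\leq1/2$, and let $V$ have a $(G,q,m)$-configuration with
\[
  q\leq m\leq c_0\log(G/\beta),\qquad 2Gm\leq M.
\]
Then $B_V(M,\beta)>Gq/4$.
\end{proposition}

\begin{proof}
Suppose that a $\beta$-order-independent algorithm has buffer size at most $Gq/4$. Choose $Y_i\subset O_i$ of size $s=16m$, identify each $Y_i$ with $[s]$, and fix a total order on $\bigcup_iY_i$. The players will share the seed of the algorithm. At least one of the following cases holds.

\emph{Case 1: $m\leq2c_0\log(1/\beta)$.} The players play $\mathcal G_{Gq,m}$. Alice runs the algorithm on her transversal and answers with the indices of the discarded entries. Bob knows the set $Z$ formed by $F$ and $\bs x_{-i}$, which has at most $M$ nodes. He runs the algorithm on $Z$ in the fixed order. Unless this run fails, its output has a node in $F$, and he answers with such a node.

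Alice's run is the beginning of a run on another ordering of $Z$, in which $F\setminus\{x_i\}$ comes last. Neither ordering depends on the seed. With probability at least $1-\beta$ the two complete runs return the same subrule. Then Bob's node was not discarded by Alice, and the players win. Lemma \ref{lem:game} gives $\beta\geq2^{-7m}\geq\beta^{14c_0\log2}$, which is false for small $c_0$.

\emph{Case 2: $m\leq2c_0\log G$.} Here $G\geq e^{1/(2c_0)}$, so by taking $c_0$ small we may assume that $G$ exceeds any given absolute constant. Put
\[
  r=\lceil16\log G\rceil,\qquad n=\lfloor G/r\rfloor,
\]
and use only $nr\geq G/2$ of the groups. The buffer holds at most half of the entries of a transversal of their $nrq$ clusters.

The players play $n$ copies of $\mathcal G_{rq,m}$. With shared randomness they partition the $nr$ groups uniformly into $n$ labeled parts of $r$ groups each. They identify the clusters of the $k$th part, in increasing order, with the coordinates of the $k$th copy.

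Alice's questions form a transversal. She runs the algorithm on it in the original order of the clusters, and in each copy she answers with the discarded indices if there are enough of them. The transversal is uniform whatever the partition is, so the buffer is independent of the partition. Condition on the buffer, and assign to each group the fraction of its entries that were retained. These fractions lie in $[0,1]$ and have mean at most $1/2$. By Hoeffding's inequality for sampling without replacement \cite{Hoe}, their mean over a given part exceeds $3/4$ with probability at most $e^{-r/8}\leq G^{-2}$. So, except with probability $1/G\leq1/4$, Alice has at least $rq/4$ discarded indices in every copy.

Bob's questions form a set $Z$ with $m$ nodes in each of $n$ clusters, which lie in different groups, and one node in every other cluster in use. Thus $|Z|\leq2Gm\leq M$. He runs the algorithm on $Z$ in the fixed order. By Definition \ref{def:config}, any exact subrule has a node in each of the $n$ enlarged clusters, and he answers with such nodes. As in Case 1, the players win all copies with probability at least $1-\beta-1/4\geq1/4$.

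On the other hand, $2^{-21m}\geq G^{-1/2}$ for small $c_0$. The answer sets satisfy $\log_2(ab)\leq rq+\log_2m\leq C\log^2G$, and $n\geq cG/\log G$, with $c$ and $C$ independent of $c_0$. Lemma \ref{lem:game} and Theorem \ref{thm:parallel} bound the winning probability by $\exp(-c\sqrt G/\log^3G)$. This is less than $1/4$ for large $G$, a contradiction.
\end{proof}

Theorem \ref{thm:rand} follows by inserting the configurations of Lemma \ref{lem:config}. The parameters are chosen in Appendix \ref{app:rand}.

\section{The \oip{} algorithm: a buffer of \texorpdfstring{$O(N\log N)$}{O(N log N)} nodes}\label{sec:upper}

We now construct an order-independent pruning algorithm, \oip{}. Its seed is a family $(U_x)_{x\in X}$ of independent uniform variables on $(0,1)$, that is, a random hash function. Fix $\gamma>1$. For an input supported on $Z$, put
\[
  \bs z_x=\frac{w_x\bs v(x)}{U_x},\qquad
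  \bs A(\bs\theta)=\sum_{x\in Z}\theta_x\bs z_x\bs z_x^T\quad\text{for }\bs\theta\in[0,1]^Z.
\]
Call $\bs\theta$ \emph{balanced} if
\begin{equation}\label{eq:balanced}
  \gamma\,\theta_x\bs z_x\bs z_x^T\preceq\bs A(\bs\theta)\qquad\text{for all }x\in Z.
\end{equation}
This says that every leverage score of the reweighted vectors is at most $1/\gamma$. We retain the nodes that must be scaled down to achieve it. Part (iii) of the next lemma is essentially the reweighting lemma of \cite{CLMMPS}.

\begin{lemma}\label{lem:balanced}
\leavevmode
\begin{itemize}
\item[(i)] There is a componentwise greatest balanced vector $\bs\theta^Z$.
\item[(ii)] If nodes are added to the input, so that $Z\subset Z'$, then $\theta^Z_x\leq\theta^{Z'}_x$ for $x\in Z$.
\item[(iii)] The set $R(Z)\coloneqq\{x\in Z:\theta^Z_x<1\}$ has at most $\gamma N$ elements.
\end{itemize}
\end{lemma}

\begin{proof}
The balanced vectors form a compact set containing $\bs0$. Since $\bs A$ is monotone, this set is closed under componentwise maxima. A maximizer of $\sum_x\theta_x$ is therefore its greatest element, which proves (i). Extending $\bs\theta^Z$ by zeros gives a balanced vector on $Z'$, which proves (ii).

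For (iii), replace $\bs A(\bs\theta)$ in \eqref{eq:balanced} by $\bs A(\bs\theta)+\varepsilon\bs I$ with $\varepsilon>0$. There is again a greatest solution, and the constraints now read
\[
  \gamma\,\theta_x\bs z_x^T(\bs A(\bs\theta)+\varepsilon\bs I)^{-1}\bs z_x\leq1.
\]
At the greatest solution equality holds whenever $\theta_x<1$, since otherwise $\theta_x$ could be increased. The left sides sum to at most $\gamma N$, so at most $\gamma N$ entries are less than $1$. Any limit point as $\varepsilon\to0$ has the same property and is balanced, and $\bs\theta^Z$ dominates it.
\end{proof}

By (ii), a node whose coefficient has reached $1$ keeps that coefficient. Its contribution to $\bs A$ can be added to a single $N\times N$ matrix $\bs H$, and the node can be dropped. This gives Algorithm \ref{alg:oip}.

\begin{algorithm}
\caption{\oip: order-independent pruning}\label{alg:oip}
{\raggedright
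\textbf{Input:} a stream of pairs $(x,w_x)$, the seed $(U_x)$, $\gamma>1$\\
\textbf{Output:} an exact subrule with at most $N$ nodes\par}
\begin{algorithmic}[1]
\State $R\gets\emptyset$, $\bs H\gets\bs0$, $\bs\eta\gets\bs0$
\For{each pair $(x,w_x)$}
  \State $R\gets R\cup\{x\}$, $\bs\eta\gets\bs\eta+w_x\bs v(x)$; pass the pair to a copy of \scsp{}
  \State\label{line:sdp} Maximize $\sum_{y}\theta_y$ over $\bs\theta\in[0,1]^R$ subject to
  \Statex \hspace{4em}$\gamma\theta_y\bs z_y\bs z_y^T\preceq\bs H+\sum_{y'\in R}\theta_{y'}\bs z_{y'}\bs z_{y'}^T$ for all $y\in R$
  \State $P\gets\{y\in R:\theta_y=1\}$, $\bs H\gets\bs H+\sum_{y\in P}\bs z_y\bs z_y^T$, $R\gets R\setminus P$
\EndFor
\If{$\bs\eta\notin\cone\{\bs v(y):y\in R\}$} \Return the output of \scsp{} \EndIf
\State Sort $R$ by increasing $w_y/U_y$, breaking ties by a fixed order on $X$
\State\label{line:lex} \Return the lexicographically smallest $\bs u\geq\bs0$ with $\sum_{y\in R}u_y\bs v(y)=\bs\eta$
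\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:state}
For every seed, after Algorithm \ref{alg:oip} has read the nodes of $Z$ in any order, $R=R(Z)$ and $\bs H=\sum_{x\in Z\setminus R(Z)}\bs z_x\bs z_x^T$.
\end{lemma}

\begin{proof}
Assume this for $Z$, and let $Z'=Z\cup\{x\}$. By Lemma \ref{lem:balanced}(ii), $\bs\theta^{Z'}$ equals $1$ on $Z\setminus R(Z)$. Its restriction to $R(Z)\cup\{x\}$ is thus feasible on line \ref{line:sdp}. The feasible set is closed under maxima, so the maximizer $\bs\theta$ dominates this restriction. Extend $\bs\theta$ to $Z'$ by ones. Then $\bs A(\bs\theta)\succeq\bs A(\bs\theta^{Z'})$, so \eqref{eq:balanced} also holds at the nodes of $Z\setminus R(Z)$. Hence $\bs\theta$ is balanced and equals $\bs\theta^{Z'}$.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $V$ be any $N$-dimensional space, let $0<\beta<1$, and put $\gamma=112\log(24N/\beta)$. Algorithm \ref{alg:oip} has buffer size at most $(\gamma+1)N$ and always returns an exact subrule with at most $N$ nodes. For each input, with probability at least $1-\beta$ it returns the same subrule for all orderings. In particular, for every $M$,
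\[
  B_V(M,\beta)\leq113\,N\log(24N/\beta).
\]
\end{theorem}

The proof is in Appendix \ref{app:upper}. Theorem \ref{thm:rand} assumes agreement only for two orderings fixed in advance, while Theorem \ref{thm:upper} provides it for all orderings at once. In the range of Theorem \ref{thm:rand}(a), the two theorems and \eqref{eq:trivial} determine the worst-case buffer size for either requirement up to a factor $O(\log L)$.

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}llcc@{}}
\toprule
Requirement & Space & Lower bound & Upper bound\\
\midrule
None (\scsp{} \cite{BCN}) & any & $N$ & $N$\\
$\beta=1/2$ & worst case & $N\log N/\log\log N$ & $N\log N$\\
$\beta=1/2$ & total degree, fixed $d$ & $N(\log N)^{d/(d+2)-o(1)}$ & $N\log N$\\
$\beta=0$, unit weights & $V_1$ & $M^{1/3}$ & $M^{1/3}$\\
$\beta=0$ & $V\supset V_d$ & $M^{d/(d+2)}$ & $M$\\
$\beta=0$ & worst case, $N\gg\log M$ & $M$ & $M$\\
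\bottomrule
\end{tabular}
\caption{Buffer sizes for one-pass pruning, up to constant factors. The lower bounds for $\beta=1/2$ assume $M\geq N\log N$.}
\label{tab:summary}
\end{table}

\section{Stability under reordering and perturbation}\label{sec:stability}

One might hope that a deterministic algorithm with a small buffer could at least be approximately order independent. In total variation this fails almost as badly as possible.

\begin{theorem}[Deterministic instability]\label{thm:tv}
Let $X\subset\R^d$ have nonempty interior, let $V\supset V_d$ have dimension $N$, and let $0<\varepsilon<1$. Consider a deterministic streaming algorithm with buffer size $B$ that always returns an exact subrule with at most $N$ nodes. If
\[
  M\geq32\,N(B+1)^{1+2/d}/\varepsilon,
\]
then some unit-weight input with $M$ nodes has two orderings whose outputs satisfy $\dTV(\nu,\nu')\geq1-\varepsilon$.
\end{theorem}

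For $d=2$, $B=N=66$, and $M=10^9$, the worst-case distance exceeds $0.99$. In contrast, \oip{} satisfies an analogue of \cite[Theorem 4.1]{BCN} for arbitrary orderings. Unlike that theorem, ours confines new nodes to a finite set.

\begin{theorem}[\oip{} stability]\label{thm:stable}
Let $\mu$ be an input with support $Z$ such that the vectors $\bs v(x)$, $x\in Z$, span $\R^N$ and $\bs\eta\neq\bs0$. Take $\gamma$ as in Theorem \ref{thm:upper}. With probability at least $1-\beta$ the seed has the following property. For every finite $Y\supset Z$ there are $\delta_0,C>0$, depending on $V$, $\mu$, $Y$, $\gamma$, and the seed, such that
\[
  \dTV\big(\oip(\mu,\Sigma),\oip(\widetilde\mu,\widetilde\Sigma)\big)\leq C\,\dTV(\mu,\widetilde\mu)
\]
for every input $\widetilde\mu$ supported in $Y$ with $\dTV(\mu,\widetilde\mu)<\delta_0$ and all orderings $\Sigma,\widetilde\Sigma$.
\end{theorem}

Both theorems are proved in Appendix \ref{app:stability}.

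\section{Conclusion}

The ordering hypothesis in the stability theorem of \cite{BCN} cannot be removed by a better one-pass algorithm with the same buffer. Once quadratic moments are preserved, deterministic order independence costs a power of $M$, and for some spaces it costs almost the whole input. With a shared seed and $M\geq N\log N$, the worst-case cost is a factor between $\log N/\log\log N$ and $\log N$, up to constants.

Three questions remain. We have not closed the $\log\log N$ gap, or the larger gap for polynomial spaces. For fixed $N\geq3$ and arbitrary weights, we do not know where between $M^{1-2/N}$ and $M$ the worst-case deterministic cost lies. Finally, it would be useful to replace the semidefinite program in \oip{} by an update as cheap as the Givens step of \cite{BCN}.

\appendix

\section{Proof of Lemma \ref{lem:config}: cluster configurations}\label{app:config}

Put $G=1$ in (i) and $G=g^d$ in (iii), and let $h=q^{-1/d}$. Take a maximal subset of the closed unit ball with pairwise distances at least $h$. The balls of radius $h$ about its points cover the unit ball, so it has at least $h^{-d}=q$ points. Place a translate of $q$ of them in each of $G$ unit balls with distinct centers in $4\mathbb Z^d$. In (iii), use the centers $4[g]^d$. Call the resulting points $y_1,\ldots,y_{Gq}$, and write $j\sim i$ if $y_i$ and $y_j$ lie in the same ball. This defines the groups.

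Translations and dilations preserve $V_d$ and the total-degree spaces. So in (i) and (iii) we may assume that the interior of $X$ contains all these balls. In (ii), let $X$ be the union of the concentric balls of radius $3/2$. Let $V$ be any $N$-dimensional space containing the $G(d+2)$-dimensional space of functions that agree with an element of $V_d$ on each of them.

It suffices to find for each $i$ a function $f_i\in V$ that is continuous near every $y_j$, nonnegative near $y_j$ for $j\neq i$, and satisfies
\begin{equation}\label{eq:expose}
  mf_i(y_i)+\sum_{j\sim i,\,j\neq i}f_i(y_j)+m\sum_{j\not\sim i}f_i(y_j)<0.
\end{equation}
Indeed, let $O_j$ be a sufficiently small ball about $y_j$. Then $f_i\geq0$ on $O_j$ for $j\neq i$, and \eqref{eq:expose} still holds with each $f_i(y_j)$ replaced by $\sup_{O_j}f_i$. For $Z$ as in Definition \ref{def:config} we get $\sum_{x\in Z}f_i(x)<0$. A nonnegative measure on $Z\setminus O_i$ cannot reproduce this moment.

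We take
\[
  f_i(x)=\big(\|x-y_i\|^2-\tfrac45h^2\big)\psi_i(x),
\]
where $\psi_i(y_i)=1$ and $0\leq\psi_i\leq1$ near every $y_j$. Then $f_i\geq0$ near $y_j$ for $j\neq i$, and the first sum in \eqref{eq:expose} is at most $4q$. Suppose also that
\begin{equation}\label{eq:tail}
  \sum_{j\not\sim i}f_i(y_j)\leq h^2/5.
\end{equation}
Since $mh^2\geq7q$, the left side of \eqref{eq:expose} is then at most $-\frac35mh^2+4q<0$.

In (i) take $\psi_i=1$. In (ii) let $\psi_i$ be the indicator of the component of $X$ that contains $y_i$. In both cases the sum in \eqref{eq:tail} vanishes.

In (iii), put $n=4g+1$ and $\phi(t)=\sin(n\arcsin t)/(nt)$. Because $n$ is odd, $\phi$ is a polynomial of degree $4g$. It satisfies $\phi(0)=1$ and $|\phi(t)|\leq\min\{1,1/(n|t|)\}$ on $[-1,1]$. Take
\[
  \psi_i(x)=\prod_{a=1}^d\phi\Big(\frac{x^{(a)}-y_i^{(a)}}{4g}\Big)^{2\ell},
\]
so that $f_i$ has degree $2+8dg\ell$. Near the points $y_j$ all arguments of $\phi$ lie in $(-1,1)$. If the centers of the balls containing $y_i$ and $y_j$ are at distance $4k\geq4$ in the maximum norm, then $\|y_j-y_i\|_\infty\geq2k$, and
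\[
  f_i(y_j)\leq d\,\|y_j-y_i\|_\infty^{2-2\ell}\leq d(2k)^{2-2\ell}.
\]
There are at most $q(3k)^d$ such indices $j$. If $2\ell\geq d+4$, summing over $k$ bounds the left side of \eqref{eq:tail} by $2dq\,3^d4^{1-\ell}$. This is at most $q^{-2/d}/5$ when $C_d$ is large enough. \qed

\section{Proof of Theorem \ref{thm:rand}: choice of parameters}\label{app:rand}

(a) Note that $L\geq\log6$. By \eqref{eq:trivial} we may assume that $L$ exceeds a large absolute constant. Put $d=\lceil\log L\rceil-2\geq1$, so that $\log L\leq d+2\leq N$, and let $G=\lfloor N/(d+2)\rfloor$. Then
\[
  G\geq\frac{N}{4\log L},\qquad \log(G/\beta)\geq L-\log(4\log L)\geq L/2.
\]
Set $m=\lfloor\min\{M/(2G),\,c_0L/2\}\rfloor$. If $m<52$, then $\min\{M,c_0GL\}\leq104N$, and \eqref{eq:trivial} again suffices. Otherwise put $q=\lfloor m/52\rfloor$. Since $m/7\leq L\leq e^{d+2}$ and $7e^2<52$,
\[
  (m/7)^{d/(d+2)}\geq e^{-2}m/7\geq q,
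\]
that is, $m\geq7q^{1+2/d}$. Lemma \ref{lem:config}(ii) and Proposition \ref{prop:rand} give a space with
\[
  B_V(M,\beta)>Gq/4\geq c\min\{M,GL\},
\]
which proves the claim.

(b) By \eqref{eq:trivial} we may assume that $N$ is large in terms of $d$. We have $(p/d)^d\leq N=\binom{p+d}{d}\leq(p+1)^d$. Put
\[
  m=\Big\lfloor\frac{c_0\log N}{2}\Big\rfloor,\quad
  q=\big\lfloor(m/7)^{d/(d+2)}\big\rfloor,\quad
  g=\Big\lfloor\frac{p-2}{8d\ell}\Big\rfloor,\quad G=g^d,
\]
where $\ell=O_d(\log\log N)$ is as in Lemma \ref{lem:config}(iii). That lemma provides a $(G,q,m)$-configuration. Moreover $c_dN/(\log\log N)^d\leq G\leq N$. For large $N$ this gives $G\geq\sqrt N$, so $m\leq c_0\log G$, and also $2Gm\leq N\log N\leq M$. Proposition \ref{prop:rand} gives $B_V(M,\beta)>Gq/4$, as required. \qed

\section{Proof of Theorem \ref{thm:upper}: correctness of \oip}\label{app:upper}

The buffer is the union of $R$ and the buffer of \scsp{}, so its size is at most $(\gamma+1)N$ by Lemmas \ref{lem:balanced} and \ref{lem:state}. The lexicographic minimum on line \ref{line:lex} is a vertex of the feasible polyhedron and so has at most $N$ nonzero entries. By Lemma \ref{lem:state}, neither this minimum nor the preceding cone test depends on the ordering. It remains to prove the following claim.

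\smallskip
\noindent\emph{Claim. With probability at least $1-\beta$, the vector $\bs\eta$ lies in the interior of $\cone\{\bs v(x):x\in R(Z)\}$ relative to $\operatorname{span}\{\bs v(x):x\in Z\}$.}
\smallskip

Nodes with $\bs v(x)=\bs0$ play no role, so we omit them and assume that some node remains. Put $\bs a_x=w_x\bs v(x)$, and identify the span of these vectors with $\R^n$, $n\leq N$. Condition \eqref{eq:balanced} is invariant under invertible linear maps of $\R^n$. By Lewis's theorem \cite{Lewis}, after such a map we have
\begin{equation}\label{eq:lewis}
  \sum_{x\in Z}\rho_x\bs e_x\bs e_x^T=\bs I,\qquad\text{where }\rho_x=\|\bs a_x\|,\quad\bs e_x=\bs a_x/\rho_x.
\end{equation}
In particular $\sum_x\rho_x=n$. Put $\kappa=\gamma/8=14\log(24N/\beta)$.

We use the matrix Chernoff inequalities \cite{Tropp}. Let $\bs S$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $1$. If $\E\bs S\preceq\alpha\bs I$, then $\Pr[\|\bs S\|\geq2\alpha]\leq n(e/4)^\alpha$. If $\E\bs S=\alpha\bs I$, then $\Pr[\lambda_{\min}(\bs S)\leq\alpha/2]\leq ne^{-\alpha/8}$.

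\emph{Step 1: the buffer contains a Lewis-weight sample.} Define $\tau\geq0$ by $\gamma\tau^2=\|\bs A(\bs\theta^Z)\|$, and put $\tau_0=4/\gamma$. By \eqref{eq:balanced},
\begin{equation}\label{eq:clip}
  \theta^Z_x\|\bs z_x\|^2\leq\min\{\|\bs z_x\|^2,\tau^2\}.
\end{equation}
If $\tau\geq\tau_0$, it follows that
\[
  \gamma=\tau^{-2}\|\bs A(\bs\theta^Z)\|\leq\|\bs S\|,\qquad
  \bs S\coloneqq\sum_{x\in Z}\min\Big\{1,\frac{\rho_x^2}{\tau_0^2U_x^2}\Big\}\bs e_x\bs e_x^T.
\]
The summands of $\bs S$ are independent. Since $\E\min\{1,b^2/U_x^2\}\leq2b$ for $b>0$, \eqref{eq:lewis} gives $\E\bs S\preceq(2/\tau_0)\bs I=(\gamma/2)\bs I$. Hence $\Pr[\tau\geq\tau_0]\leq n(e/4)^{4\kappa}\leq Ne^{-\kappa}$.

If $\tau<\tau_0$, then by \eqref{eq:clip} every node with $\theta^Z_x=1$ has $\rho_x/U_x<\tau_0$. Therefore
\begin{equation}\label{eq:contains}
  \{x\in Z:U_x\leq2\kappa\rho_x\}\subset R(Z).
\end{equation}

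\emph{Step 2: the sample carries an exact positive rule.} We find two independent samples inside it and let each correct the error of the other. Realize the seed as
\[
  U_x=1-\big(1-\min\{U_{1,x},U_{2,x}\}\big)^2\leq2\min\{U_{1,x},U_{2,x}\},
\]
with all $U_{k,x}$ independent and uniform. Let $p_x=\min\{1,\kappa\rho_x\}$ and $Z_k=\{x:U_{k,x}\leq p_x\}$ for $k=1,2$. Both sets lie in the left side of \eqref{eq:contains}. Put $\xi_{k,x}=1/p_x$ for $x\in Z_k$ and $\xi_{k,x}=0$ otherwise, and define
\[
  \bs Q_k=\sum_x\xi_{k,x}\bs a_x\bs e_x^T,\qquad \bs g_k=\bs\eta-\sum_x\xi_{k,x}\bs a_x.
\]
We have $\E\bs Q_k=\bs I$. The summands of $\bs Q_k$ with $p_x<1$ have norm at most $1/\kappa$. The others are deterministic and can be split into pieces of norm at most $1/\kappa$. So $\bs Q_k\succeq\bs I/2$ except with probability $Ne^{-\kappa/8}$.

Fix $\bs y$ with $\|\bs y\|\leq2$. The sum $\bs y^T\bs g_2=\sum_x(1-\xi_{2,x})\rho_x\bs y^T\bs e_x$ has independent centered terms, which vanish when $p_x=1$. They are bounded by $2/\kappa$, and by \eqref{eq:lewis} their variances sum to at most $\kappa^{-1}\sum_x\rho_x(\bs y^T\bs e_x)^2\leq4/\kappa$. Bernstein's inequality gives
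\[
  \Pr[\bs y^T\bs g_2\leq-1]\leq\exp\Big(-\frac{1/2}{4/\kappa+2/(3\kappa)}\Big)=e^{-3\kappa/28}.
\]
Condition on a sample $Z_1$ with $\bs Q_1\succeq\bs I/2$, and apply this bound to $\bs y=\bs Q_1^{-1}\bs e_x$ for each $x\in Z_1$. Since $\E|Z_1|\leq\kappa N$, the probability that $\bs Q_1\succeq\bs I/2$ and $\bs e_x^T\bs Q_1^{-1}\bs g_2\leq-1$ for some $x\in Z_1$ is at most $\kappa Ne^{-3\kappa/28}$. The same holds with the samples exchanged.

Outside these events, the coefficients
\[
  \lambda_x=\tfrac12\xi_{1,x}\big(1+\bs e_x^T\bs Q_1^{-1}\bs g_2\big)+\tfrac12\xi_{2,x}\big(1+\bs e_x^T\bs Q_2^{-1}\bs g_1\big)
\]
are positive on $Z_1\cup Z_2$ and zero elsewhere, and
\[
  \sum_x\lambda_x\bs a_x=\tfrac12(\bs\eta-\bs g_1+\bs g_2)+\tfrac12(\bs\eta-\bs g_2+\bs g_1)=\bs\eta.
\]
The vectors $\bs a_x$, $x\in Z_1$, span $\R^n$ because $\bs Q_1$ is invertible. Together with \eqref{eq:contains}, this places $\bs\eta$ in the required interior. Since $2\kappa e^{-\kappa/28}\leq56/e<21$, the total failure probability is at most
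\[
  N\big(e^{-\kappa}+2e^{-\kappa/8}+2\kappa e^{-3\kappa/28}\big)\leq24Ne^{-\kappa/14}=\beta.
\]
This proves the claim and the theorem. \qed

\section{Proofs of the stability theorems}\label{app:stability}

\begin{proof}[Proof of Theorem \ref{thm:tv}]
Put $q=B+1$, $h=q^{-1/d}$, and $m=M-NB\geq N$. As in Appendix \ref{app:config}, we may assume that $X$ contains the closed unit ball, and we choose $y_1,\ldots,y_q$ in that ball at pairwise distances at least $h$. Let $O_i$ be the set of points of the unit ball within distance $r=h\sqrt\varepsilon/4$ of $y_i$. Choose large finite sets $Y_i\subset O_i$ and a total order on their union.

For $N$-element sets $A_i\subset Y_i$, run the algorithm on the $qN\leq M$ nodes of $A_1\cup\cdots\cup A_q$ in this order. The resulting buffer misses some $A_i$, because $B<q$. Color $(A_1,\ldots,A_q)$ by the least such $i$. The product Ramsey theorem \cite[Section 5.1]{GRS} says that, if the $Y_j$ are large enough in terms of $N$, $q$, and $m$, then there are $m$-element sets $Y_j'\subset Y_j$ such that all tuples with $A_j\subset Y_j'$ have the same color. Call this color $i$.

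Fix $A_j\subset Y_j'$ for $j\neq i$, and let $Z=Y_i'\cup\bigcup_{j\neq i}A_j$. This set has $M$ nodes. Let $\nu$ be the output for any ordering of $Z$, and choose an $N$-element set $A_i\subset Y_i'$ containing all nodes of $\nu$ in $O_i$. Let $\nu'$ be the output for an ordering that begins with $A_1\cup\cdots\cup A_q$ in the fixed order. Then $\nu'$ has no node in $A_i$, so $\nu$ and $\nu'$ have no common node in $O_i$.

Both outputs have mass $M$, and both integrate $\|x-y_i\|^2$ to at most $Mr^2+4NB$. Nodes of $Z$ outside $O_i$ are at distance at least $h/2$ from $y_i$. So each output has mass at most
\[
  \frac{4}{h^2}(Mr^2+4NB)\leq\frac{\varepsilon M}{4}+16Nq^{1+2/d}\leq\varepsilon M
\]
outside $O_i$. Hence $|\nu-\nu'|\geq2(1-\varepsilon)M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
We first show that the retained part of $Z$ is locally constant. Put $b_x=(w_x/U_x)^2$, with $b_x=0$ on $Y\setminus Z$. In the variables $s_x=\theta_xb_x$, the balanced vectors correspond to the elements $\bs s\leq\bs b$ of the closed cone
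\[
  \mathcal C=\Big\{\bs s\in[0,\infty)^Y:\ \gamma s_x\bs v(x)\bs v(x)^T\preceq\sum_{y\in Y}s_y\bs v(y)\bs v(y)^T\text{ for all }x\in Y\Big\},
\]
which does not depend on the weights. Nodes with $\bs v(x)=\bs0$ are never retained in $R$. For the other $x\in Z$ define
\[
  \varphi_x(\bs b)=\max\{s_x:\bs s\in\mathcal C,\ s_y\leq b_y\text{ for all }y\neq x\}.
\]
Taking traces and using $\gamma>1$ shows that the feasible set is bounded, locally uniformly in $\bs b$. Since $\mathcal C$ is a cone, a maximizer can be scaled down, and so $\theta^Z_x=1$ exactly when $b_x\leq\varphi_x(\bs b)$.

The function $\varphi_x$ is upper semicontinuous by compactness. It is lower semicontinuous because it is monotone and homogeneous, and for each $\varepsilon>0$ all nonnegative $\widetilde{\bs b}$ near $\bs b$ satisfy $\widetilde{\bs b}\geq(1-\varepsilon)\bs b$. At the unperturbed input, $\varphi_x(\bs b)$ depends neither on $U_x$ nor on $Y$. So almost surely $b_x\neq\varphi_x(\bs b)$ for all these $x$, and the numbers $w_x/U_x$, $x\in Z$, are distinct. Fix a seed for which these facts and the claim of Appendix \ref{app:upper} hold.

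If $\dTV(\mu,\widetilde\mu)<1/3$, then $|\widetilde\mu|\leq2|\mu|$, so
\begin{equation}\label{eq:tvl1}
  |\mu-\widetilde\mu|\leq3|\mu|\,\dTV(\mu,\widetilde\mu).
\end{equation}
Hence, for small enough $\delta_0$, the final set $\widetilde R$ for $\widetilde\mu$ satisfies $\widetilde R\cap Z=R(Z)$, the sorting of $R(Z)$ is unchanged, and any nodes of $\widetilde R\setminus Z$ come first in the sorting. Also $\widetilde{\bs\eta}$ remains in $\cone\{\bs v(x):x\in R(Z)\}$, because $\bs\eta$ is an interior point. The lexicographic minimum therefore gives weight zero to the new nodes. For every ordering, the output is the lexicographic minimum on $R(Z)$ with right-hand side $\widetilde{\bs\eta}$.

Each coordinate of this minimum is the optimal value of a linear program with a fixed matrix, whose right-hand side consists of $\widetilde{\bs\eta}$ and the preceding coordinates. Such an optimal value is a Lipschitz, piecewise linear function of the feasible right-hand side. By induction over the coordinates, the two outputs satisfy $|\nu-\widetilde\nu|\leq C'|\mu-\widetilde\mu|$, with $C'$ independent of $\widetilde\mu$. Finally $|\nu|>0$ because $\bs\eta\neq\bs0$, and \eqref{eq:tvl1} completes the proof.
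\end{proof}

\end{document}
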